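# A Few Trojan Examples Can Turn a Two-Layer Network into a Lookup Table of Its Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an attacker can learn about a training set by adding a few examples to it without seeing it. We consider bounded records that have a constant feature, are told apart by an $m$-bit key, and leave $4m+3$ known input directions unused. The other attributes and the labels are arbitrary, and the number $n$ of records may be as large as $2^m$. We construct one set of $4m+4$ Trojan examples that works against every such table. Suppose a bias-free two-layer ReLU network of width at least of order $m2^m$ is trained by gradient flow on the exponential loss, from a small balanced random initialization of known scale. With high probability it converges in direction to a lookup table. All members have exactly the same absolute confidence, records with new keys have confidence near zero, and an explicit formula reads every member exactly from the weights. For globally max-margin networks, width $2n+2$ suffices, and a variant covers well-separated normalized data without keys. In contrast, no set of Trojans gives a confidence-threshold attack an advantage above $O(\sqrt{d/n})$ against a one-layer network trained on $n$ i.i.d. samples in $\mathbb R^d$. The Trojans have very large or very small norms, and the attack is not stealthy.

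## 1 Introduction

A membership inference attack decides whether a given record was used to train a model (Shokri et al., 2017). A reconstruction attack recovers the record itself (Haim et al., 2022). Training sets are often pooled from many contributors, so the attacker may be one of them. If hospitals train a joint model by secure computation, none of them sees the others' rows, but each chooses its own rows and receives the final weights.

Anonymous (n.d.) identified a mechanism that makes membership inference perfect, called *confidence collapse*. On nearly orthogonal data, a trained two-layer ReLU network gives all members the same absolute score. The attacker learns this score by planting a Trojan example and querying it. The theorem needs fewer samples than dimensions, and that paper suggests more data as a defense. It reaches large datasets only by appending a separate orthogonal vector to every sample, which an attacker cannot do. Its separation from one-layer networks rests on a dataset with four points.

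This work shows that Trojan examples can *cause* confidence collapse. For records with a short identifier and some unused input directions, logarithmically many Trojans suffice. The number of records may be exponential in the dimension, and they may be strongly correlated. The attacker does not alter any record, the initialization, or the training algorithm. Training then also copies every record into the first layer.

### 1.1 Our Main Research Results

**Threat model.** The attacker knows the format of the records and the hyperparameters. It does not know the records, their labels, their distribution, or the random initialization. Before training, it adds a set $\mathcal T$ of labeled vectors of its choice. Afterwards it queries confidence scores to infer membership, or reads the weights to reconstruct.

**Definition 1 (keyed table).** *A format consists of a subspace $\mathcal V\subset\mathbb R^d$ of codimension at least $4m+3$, vectors $c,g_1,\dots,g_m\in\mathcal V$ of norm at most $1$, and a number $B$. A record is a vector $x\in\mathcal V$ with*
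$$\|x\|\le B,\qquad c\cdot x=1,\qquad \mathrm{key}(x):=(g_1\cdot x,\dots,g_m\cdot x)\in\{0,1\}^m .$$
*A table $\mathbf X=\{(x_i,y_i)\}_{i=1}^n$ is a nonempty set of records with distinct keys and labels in $\{\pm1\}$.*

The basic example is $x=(\text{key bits},\ \text{real attributes},\ 1,\ 0,\dots,0)$. The key can be a serial number or any identifying combination of binary attributes. Unused directions arise from padding, from categories that never occur, and from the linear dependencies of one-hot encodings.

**Theorems 1 and 3 (informal).** *(a) For each format there are $4m+4$ Trojans with the following property. On every table, gradient flow on the exponential loss takes a two-layer network of width $\Omega(m2^m)$, from a small balanced random initialization, to a lookup table with high probability. (b) Whatever Trojans are added to $n$ i.i.d. samples, confidence-threshold attacks on a one-layer network have advantage $O(\sqrt{d/n})$ with high probability.*

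When $m$ and $d$ are $O(\log n)$, the advantage tends to $1$ with two layers and to $0$ with one. Against this attacker, more data protects one-layer networks but does not protect sufficiently wide two-layer networks.

### 1.2 Our Analytical Techniques

**Two-layer ReLU networks.** For each label and each key bit, we plant two nearly opposite vectors of tiny norm. Fitting them takes enormous weights, and an efficient neuron must be active on exactly one vector of each pair. Thus $2m$ Trojans create $2^m$ equally efficient directions. We tilt the Trojans so that the direction indexed by $s$ barely touches the records with key $s$ and is inactive on all others. A record can then be fitted almost for free by nudging a heavy neuron with its key, and the nudge is a multiple of the record.

The main difficulty is to show that gradient flow finds this solution. Four Trojans of huge norm first switch all neurons off on the records, before ordinary learning can begin. A potential function then keeps all $2^{m+1}$ kinds of neuron comparable in size until the margin is nearly optimal. Monotonicity of the margin carries the conclusion to infinite time.

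**One-layer networks.** Standard uniform convergence and leave-one-out arguments apply, and neither is affected by added examples.

## 2 Related Works

**Privacy attacks by poisoning.** The closest threat model is that of Tramèr et al. (2022). They show experimentally that a few poisons amplify attacks on a known target. Their untargeted attacks control up to half of the training set and reduce the inference error by a constant factor. They also prove perfect attacks on single targets for nearest-neighbor classifiers and linear SVMs. Chen et al. (2022) give further empirical attacks, Mahloujifar et al. (2022) infer global properties of the data, and Al Mamun et al. (2026) study targeted extraction from language models. We know of no earlier proof that a vanishing fraction of data-independent poisons can expose every member of a neural network's training set.

**Data traps.** A neuron that is active on only one input receives an update proportional to that input. We borrow this idea from Fowl et al. (2022), Boenisch et al. (2023) and Feng & Tramèr (2024), whose attackers choose the architecture or the weights. Song et al. (2017) change the training code. Here unmodified training builds the traps from a random initialization.

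**Implicit bias and confidence collapse.** We rely on the convergence theory of Lyu & Li (2020) and Ji & Telgarsky (2020). Complementary slackness is used to place all training points on the margin by Vardi et al. (2022), Anonymous (n.d.) and Smorodinsky et al. (2024). All three need near-orthogonality, which for uniform spherical data means $n\lesssim\sqrt d$. Linear classifiers show the same effect in very high dimension (Hsu et al., 2021; Ardeshir et al., 2021). Shen et al. (2026) prove that margin samples are identifiable for polynomial activations. Our lower bound on the norm is a dual certificate of the kind used for convex neural networks (Bach, 2017; Chizat & Bach, 2020). Small balanced initialization is standard in analyses of feature learning (Boursier et al., 2022).

## 3 Preliminaries

**Notations and problem settings.** The network is $\Phi(x;\theta)=\sum_{j=1}^k v_j\sigma(w_j\cdot x)$, where $\sigma(t)=\max\{t,0\}$. A training example $(z,y_z)\in\mathbf X\cup\mathcal T$ has margin $q_z=y_z\Phi(z)$ and loss $\ell_z=\exp(-q_z)$. We write $L=\sum_z\ell_z$ and $\rho=\frac12\|\theta\|^2$.

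**Gradient flow.** At initialization, $w_j$ is uniform on the sphere of radius $\alpha$ and $v_j$ is uniform on $\{\pm\alpha\}$, all independently. A trajectory is a locally absolutely continuous curve on $[0,\infty)$ with $\theta'\in-\partial L(\theta)$ almost everywhere, where $\partial$ is the Clarke subdifferential. Thus
$$w_j'=v_j\sum_z\ell_zy_z\sigma'_{jz}\,z,\qquad v_j'=\sum_z\ell_zy_z\sigma(w_j\cdot z).\tag{1}$$
Here $\sigma'_{jz}\in[0,1]$, and $\sigma'_{jz}=\mathbb I(w_j\cdot z>0)$ when $w_j\cdot z\ne0$. If $z$ and $-z$ are both inputs, then $\sigma'_{j,z}+\sigma'_{j,-z}=1$, because this holds off a null set and is preserved by limits and convex combinations. By (1), $\nu_j:=|v_j|=\|w_j\|$ at all times, and $v_j$ never changes sign.

**Margin maximization.** Consider the problem
$$\min_\theta\ \rho\quad\text{s.t.}\quad q_z\ge1\ \text{ for all training examples } z.\tag{2}$$
A KKT point is feasible and has multipliers $\lambda_z\ge0$ with $\lambda_z(q_z-1)=0$, $w_j=v_j\sum_z\lambda_zy_z\sigma'_{jz}z$ and $v_j=\sum_z\lambda_zy_z\sigma(w_j\cdot z)$. It too satisfies $|v_j|=\|w_j\|$.

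**Lemma 1** (Lyu & Li, 2020, Sections 4.2–4.3; Ji & Telgarsky, 2020). *If $L(\theta(t_0))<1$, then $\log(1/L)/\rho$ is nondecreasing for $t\ge t_0$, and $\theta(t)$ converges in direction to a KKT point of (2). Every global minimizer of (2) is a KKT point.*

**Definition 2 (lookup table).** *Fix a number $N$ and a decoder, both independent of the records. We call $\theta$ a lookup table of $\mathbf X$ if*

1. *$y_i\Phi(x_i;\theta)=1$ for every member;*
2. *$|\Phi(x;\theta)|\le1/N$ for every record whose key does not occur in $\mathbf X$;*
3. *the decoder applied to $\theta$ returns exactly $\mathbf X$.*

## 4 Trojans Make Two-Layer Networks Leak Every Record

### 4.1 Forcing Confidence Collapse

**The Trojans.** Let $C_0$ be a large absolute constant, let $N_0$ be large in terms of $C_0$, and put $C=70C_0$. For $N\ge\max\{N_0,d,B\}$, set
$$\gamma=N^{-8},\quad\kappa=N^{-9},\quad\omega=N^{-200},\quad Z=N^{C_0},\quad M=Z^{40},$$
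$$h=M^{-2},\qquad\alpha=M^{-7/4}=N^{-C},\qquad T=\alpha^{-2}N^{-300}.$$
Appendix A constructs unit vectors $f_0,f_{+1},f_{-1}$ and $p_{y,a,b}$, for $y\in\{\pm1\}$, $a\in[m]$ and $b\in\{0,1\}$. Their only nonzero mutual inner products are
$$p_{y,a,0}\cdot p_{y,a,1}=\gamma-1,\qquad p_{y,a,b}\cdot p_{-y,a',b'}=p_{y,a,b}\cdot f_{-y}=-\kappa,\qquad p_{y,a,b}\cdot f_0=y\omega.\tag{3}$$
For every record $x$ they satisfy
$$p_{y,a,b}\cdot x=\kappa\big(h-\mathbb I(\mathrm{key}(x)_a\ne b)\big),\qquad f_{\pm1}\cdot x=-\kappa,\qquad f_0\cdot x=0.\tag{4}$$
There is also an explicit linear map $\Pi$, with $\|\Pi\|\le2$, that fixes $\mathcal V$ pointwise and sends all these vectors to zero.

Put $\phi_y=yf_0+f_y$. The set $\mathcal T$ consists of the $4m$ *slow* Trojans $(p_{y,a,b}/M,\ y)$ and the four *fast* Trojans $(Tyf_0,\ y)$ and $(T\phi_y,\ y)$.

**The decoder.** Let $H_y(u)=m^{-1/2}\sum_{a,b}\sigma(u\cdot p_{y,a,b})$. Call a nonzero neuron *efficient* if $H_{\operatorname{sign}v_j}(w_j/\|w_j\|)\ge1-1/Z$. For each efficient neuron with $c\cdot\Pi w_j>0$, the decoder outputs
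$$\Big(\frac{\Pi w_j}{c\cdot\Pi w_j},\ \operatorname{sign}v_j\Big).\tag{5}$$

**Theorem 1.** *Fix a format, $\delta\in(0,1)$, a width $k\ge2^{m+1}\log(2^{m+2}/\delta)$, and $N\ge\max\{N_0,k,d,B,1/\delta\}$. Initialize at scale $\alpha=N^{-C}$. With probability at least $1-\delta$, the following hold for every table $\mathbf X$ and every gradient flow trajectory on $\mathbf X\cup\mathcal T$.*

*(a) $\theta(t)$ converges in direction to a lookup table of $\mathbf X$.*

*(b) At every time $t\in[N^{2C},\exp N]$, all members have margin at least $1$, and all records with new keys have $|\Phi(x)|\le1/N$. Apply (5) to the neurons with $c\cdot\Pi w_j\ge1/(2M)$. Every output is within $1/N$ of a member and carries its label, and every member is obtained in this way.*

Since $N$ can be increased freely, the theorem covers every sufficiently small initialization scale. With $m=\lceil\log_2n\rceil$ and constant $\delta$, it uses $O(\log n)$ Trojans and width $O(n\log n)$. Part (a) rests on a static result.

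**Theorem 2.** *Let $N\ge\max\{N_0,n,d,B\}$ and $\rho_0=4\sqrt m\,M$. For every table $\mathbf X$ of size $n$, every KKT point of (2) on $\mathbf X\cup\mathcal T$ with $\rho\le\rho_0+Z^{-10}$ is a lookup table of $\mathbf X$. If $k\ge2n+2$, this includes every global minimizer.*

The Trojans are what causes the leak. In the basic example, suppose two records with opposite labels have one real attribute equal to $yr$, where $y$ is the label and $r^2>m+1$. Let all other records have that attribute equal to $2yr$, with no further real attributes. Without Trojans, the optimum for the first two records points its neurons along them, and it satisfies all the other constraints. The global minimizers therefore do not depend on the other $n-2$ records.

#### 4.1.1 A random sketch removes the key assumption at the global optimum

Let $c\in\mathcal V$ be a unit vector. A *normalized record* is $x=c+\bar x$, where $\bar x\in\mathcal V$ is a unit vector orthogonal to $c$.

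**Proposition 1.** *Let $\mathcal X$ be a set of $n$ normalized records with pairwise distances at least $\Delta\in(0,2]$. Let $m=\lceil C_1\Delta^{-4}\log(2n/\delta)\rceil$ for a large absolute constant $C_1$, and assume that $\mathcal V$ has codimension at least $4m+4$. Let $N\ge\max\{N_0,n,d,1/\Delta,1/\delta\}$. There is a random set of $4m+4$ Trojans, with a decoder, whose law depends only on $(\mathcal V,c,\Delta,m,N)$ and for which the following holds with probability at least $1-\delta$.*

*For every labeled subset $\mathbf X$ of $\mathcal X$ and every $k\ge3|\mathbf X|+4$, every global minimizer of (2) has margin exactly $1$ on $\mathbf X$, has $|\Phi|\le1/N$ on the rest of $\mathcal X$, and is decoded exactly to $\mathbf X$.*

#### 4.1.2 Proof sketch of Theorems 1 and 2 and Proposition 1

**Step 1.** The slow Trojans alone force $\rho\ge\rho_0$. Near equality, almost all of the weight lies on efficient neurons, and each of those is active on at most one key.

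**Step 2.** A member with multiplier zero would receive a score near zero, which is infeasible. So all members have positive multipliers, and stationarity writes each of them into a neuron. This gives Theorem 2.

**Step 3.** Under gradient flow, the initial signs of a neuron assign it a key. The fast Trojans switch it off on all records. It touches the record with its own key again only after it has grown so large that the record can hardly turn it.

**Step 4.** The norm then grows at almost the largest possible rate for a very long time. This forces a nearly optimal margin at some moment, and Lemma 1 and Theorem 2 finish the proof.

For Proposition 1, the signs of random projections replace the key. Complete proofs are in Appendices A–D.

### 4.2 Consequences for Membership Inference

Anonymous (n.d.) measures privacy by the mass of the *privacy-preservation region* $\mathcal R(\mathbf X,\Phi)$. This is the set of $x$ for which $|\Phi(x)|$ lies between its smallest and largest values on members. Its mass is the least false-positive rate of a threshold attack with perfect recall.

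**Corollary 1.** *Let $m=\lceil\log_2(n^2/\delta)\rceil$. Let $\mathcal D$ be any distribution on labeled records whose key is uniform, and let $\mathbf X\sim\mathcal D^n$. In the setting of Theorem 1, with probability at least $1-2\delta$, the limiting network satisfies $\Pr_{\mathcal D}(\mathcal R(\mathbf X,\Phi))\le\delta/n$.*

*Proof.* The keys are distinct with probability at least $1-\delta$. By Theorem 1(a), a fresh record can then lie in $\mathcal R$ only if its key occurs in $\mathbf X$. This has probability $n2^{-m}\le\delta/n$. ∎

## 5 One-Layer Networks Resist Any Number of Trojans

Now let $\Phi(x)=w\cdot x+b$. The following bounds come from classical arguments (Vapnik, 1998), and we include them to complete the separation.

**Theorem 3.** *Let $\mathbf X$ consist of $n$ i.i.d. samples from any distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$.*

*(a) With probability at least $1-\delta$, for every one-layer network and every test $\mathbb I(\eta_1\le|\Phi(x)|\le\eta_2)$, the recall on $\mathbf X$ and the false-positive rate under $\mathcal D$ differ by $O\big(\sqrt{(d+\log(1/\delta))/n}\big)$.*

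*(b) Fix any finite set $\mathcal T$ such that $\mathbf X\cup\mathcal T$ is almost surely linearly separable. Let $(w,b)$ minimize $\|w\|^2+b^2$ subject to all margins being at least $1$. Any test that sees $(w,b)$ and a labeled target distinguishes a random member of $\mathbf X$ from a fresh sample with advantage at most $2(d+1)/n$.*

Part (a) covers every training algorithm and even Trojans that depend on the data. Take the distributions of Corollary 1 with $\delta=1/n$ and $d=o(n)$. The privacy-preservation region has mass $1-o(1)$ for one layer under any poisoning. It has mass $o(1)$ for two layers after $O(\log n)$ Trojans. The proof of Theorem 3 is in Appendix E.

## 6 Discussions and Conclusion

**Limitation.** The results concern what is possible in principle, and we report no experiments. The norms, precision and time in Theorem 1(b) are polynomial in $N$, but with very large exponents. The construction does not survive rescaling inputs to a common norm or projecting them onto $\mathcal V$. Validation would reveal the near-zero scores, which helps only if it happens before the attacker sees the model. Theorem 1 treats gradient flow with the exponential loss and no hidden biases. Proposition 1 treats only global minimizers. We do not prove that logarithmically many Trojans are necessary.

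Confidence collapse was known for datasets smaller than the dimension. On keyed tables with unused input directions, a contributor who sees none of the data can force it for exponentially many records and then read them from the weights. Whether Trojans of ordinary norm can do this while preserving accuracy remains open.

## References

M. A. Al Mamun, N. P. Doan, P. Zaree, N. Abu-Ghazaleh, and I. Alouani. Loss landscape poisoning: Targeted extraction of unseen training data from LLMs. arXiv:2606.17110, 2026.

Anonymous. A separation law of membership privacy between one- and two-layer networks. Manuscript under double-blind review, n.d.

N. Ardeshir, C. Sanford, and D. Hsu. Support vector machines and linear regression coincide with very high-dimensional features. *NeurIPS*, 2021.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

F. Boenisch, A. Dziedzic, R. Schuster, A. S. Shamsabadi, I. Shumailov, and N. Papernot. When the curious abandon honesty: Federated learning is not private. *IEEE EuroS&P*, 2023.

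E. Boursier, L. Pillaud-Vivien, and N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*, 2022.

Y. Chen, C. Shen, Y. Shen, C. Wang, and Y. Zhang. Amplifying membership exposure via data poisoning. *NeurIPS*, 2022.

L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*, 2020.

S. Feng and F. Tramèr. Privacy backdoors: Stealing data with corrupted pretrained models. *ICML*, 2024.

L. Fowl, J. Geiping, W. Czaja, M. Goldblum, and T. Goldstein. Robbing the Fed: Directly obtaining private data in federated learning with modified models. *ICLR*, 2022.

N. Haim, G. Vardi, G. Yehudai, O. Shamir, and M. Irani. Reconstructing training data from trained neural networks. *NeurIPS*, 2022.

D. Hsu, V. Muthukumar, and J. Xu. On the proliferation of support vectors in high dimensions. *AISTATS*, 2021.

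Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

S. Mahloujifar, E. Ghosh, and M. Chase. Property inference from poisoning. *IEEE S&P*, 2022.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

Y. Shen, Z. Wang, J. Qian, and Q. Lei. Data reconstruction: Identifiability and optimization with sample splitting. arXiv:2602.08723, 2026.

R. Shokri, M. Stronati, C. Song, and V. Shmatikov. Membership inference attacks against machine learning models. *IEEE S&P*, 2017.

G. Smorodinsky, G. Vardi, and I. Safran. Provable privacy attacks on trained shallow neural networks. arXiv:2410.07632, 2024.

C. Song, T. Ristenpart, and V. Shmatikov. Machine learning models that remember too much. *ACM CCS*, 2017.

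F. Tramèr, R. Shokri, A. San Joaquin, H. Le, M. Jagielski, S. Hong, and N. Carlini. Truth serum: Poisoning machine learning models to reveal their secrets. *ACM CCS*, 2022.

V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

G. Vardi, G. Yehudai, and O. Shamir. Gradient methods provably converge to non-robust networks. *NeurIPS*, 2022.

## A Geometry of the Trojans

Constants in $O(\cdot)$ do not depend on $C_0$, so every factor $N^{O(1)}$ below is smaller than $Z$. We use $4m+3\le d\le N$, and $1\le\|x\|\le N$ for records.

**Lemma 2.** *Let $\Gamma\succeq(\gamma/2)I$ be an $r\times r$ matrix, with $r$ at most the codimension of $\mathcal V$. Let $V$ have $r$ columns in $\mathcal V$, each of norm at most $2\kappa N$. There are $r$ vectors with Gram matrix $\Gamma$ whose orthogonal projections onto $\mathcal V$ are these columns. There is a linear map $\Pi$ with $\|\Pi\|\le2$ that fixes $\mathcal V$ and annihilates these vectors.*

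*Proof.* We have $\|V\|^2\le4\kappa^2N^3\le\gamma/4$. Choose $U$ with columns in $\mathcal V^\perp$ and $U^\top U=\Gamma-V^\top V\succeq(\gamma/4)I$. Take the columns of $U+V$, and let $\Pi=P_{\mathcal V}-V(U^\top U)^{-1}U^\top$. ∎

In (3), the diagonal and the entries $\gamma-1$ form a matrix with least eigenvalue $\gamma$. The remaining entries have absolute row sums at most $N\kappa/2=\gamma/2$. So Lemma 2 applies. Prescribe the projections $\kappa(hc-g_a)$ for $p_{y,a,0}$, $\kappa(hc-c+g_a)$ for $p_{y,a,1}$, $-\kappa c$ for $f_{\pm1}$, and $0$ for $f_0$. This gives (4).

A *type* is a pair $(y,s)\in\{\pm1\}\times\{0,1\}^m$, and $\bar s$ denotes the complement of $s$. The *own* vectors of a type are $yf_0$, $\phi_y$ and the orthonormal vectors $p_a:=p_{y,a,s_a}$. Its *foreign* vectors are $-yf_0$, $\phi_{-y}$, the other $3m$ vectors $p$, and all records with key different from $s$. By (3) and (4), every foreign $z$ satisfies
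$$\max_a p_a\cdot z\le h,\qquad\min_a p_a\cdot z\le-\omega,\qquad yf_0\cdot z\le\omega,\qquad\phi_y\cdot z\le\omega.\tag{6}$$
A neuron is *sealed with type $(y,s)$* if $\operatorname{sign}v=y$, $w\cdot z>0$ for all own $z$, and $w\cdot z<0$ for all foreign $z$. Put $r_{y,s}=m^{-1/2}\sum_ap_a$.

**Lemma 3.** *For unit $u$ we have $H_y(u)\le1$. If $H_y(u)\ge1-1/Z$, then $\|u-r_{y,s}\|^2\le2/Z$ for some $s$. A neuron of sign $y$ is sealed with type $(y,s)$ if a positive multiple of its weight vector is within $\sqrt{2/Z}$ of $r_{y,s}$.*

*Proof.* We have $H_y(u)=m^{-1/2}u\cdot P$, where $P$ is the sum of the vectors $p_{y,a,b}$ with $u\cdot p_{y,a,b}>0$. Each $a$ contributes $0$, $1$ or $2\gamma$ to $\|P\|^2$, according as none, one or both of its vectors occur. If exactly one occurs for every $a$, then $H_y(u)=u\cdot r_{y,s}=1-\frac12\|u-r_{y,s}\|^2$ for some $s$. Otherwise $H_y(u)\le1-1/(4m)$.

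Finally, $r_{y,s}\cdot z\ge\omega$ for own $z$, and $r_{y,s}\cdot z\le-\omega/N$ for foreign $z$ by (6). A perturbation of size $\sqrt{2/Z}$ changes neither sign. ∎

For a balanced network, summing over the slow Trojans gives
$$\frac1{4m}\sum_{p\text{ slow}}q_p\ \le\ \frac1{\rho_0}\sum_j\nu_j^2\,H_{\operatorname{sign}v_j}(w_j/\nu_j)\ \le\ \frac\rho{\rho_0}.\tag{7}$$

## B Proof of Theorem 2

**Nearly optimal KKT points.** Discard zero neurons and put $u_j=w_j/\nu_j$. Feasibility and (7) give
$$\sum_j\nu_j^2\big(1-H_{\operatorname{sign}v_j}(u_j)\big)\le\rho-\rho_0\le Z^{-10}.\tag{8}$$
So the inefficient neurons have $\sum\nu_j^2\le Z^{-9}$. They change the score of any record by at most $NZ^{-9}$.

By Lemma 3, an efficient neuron is sealed with some type $(y,s)$. Stationarity gives
$$u_j=\sum_a\mu_ap_a+E\,yf_0+F\phi_y+\beta_jx_i,\qquad\mu_a,E,F\ge0,\qquad\beta_j=yy_i\lambda_i\sigma'_{ji}.$$
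Here $x_i$ is the member with key $s$, and $\beta_j=0$ if there is none. If $\beta_j=0$, then $\mu_a\le u_j\cdot p_a\le1$, so $u_j\cdot x\le mh$ for every record $x$ by (4).

A record with a new key therefore has $|\Phi(x)|\le mh\rho+NZ^{-9}\le1/N$. The same bound would apply to $q_i$ if all efficient neurons of type $(y_i,\mathrm{key}(x_i))$ had $\beta_j=0$. Since $q_i\ge1$, one of them has $\beta_j>0$. Hence $\lambda_i>0$ and $q_i=1$.

Every efficient neuron has $\Pi u_j=\beta_jx_i$, and $\beta_j>0$ forces $y=y_i$. Since $c\cdot x_i=1$, the decoder returns exactly $\mathbf X$.

**Global minimizers.** It suffices to build a feasible point with $\rho\le\rho_0+Z^{-10}$. Describe a balanced neuron by its sign and by $W=\nu w$, so that $\rho=\sum\|W\|$.

Let $n_y$ count the members with label $y$, and put $\mu_y=\sqrt mM/\max\{n_y,1\}$. For a member $x_i$ with label $y$ and key $s$, use two neurons of sign $y$:
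$$W=\mu_yr_{y,s}+2x_i/\|x_i\|^2\qquad\text{and}\qquad W=\mu_yr_{y,\bar s}.$$
If $n_y=0$, use one such pair with any $s$ and without the term in $x_i$. This takes at most $2n+2$ neurons, all sealed by Lemma 3.

Each slow vector of label $y$ receives at least $\mu_y/\sqrt m$ from each pair of sign $y$, so its Trojan has margin at least $1$. The fast Trojans have margin at least $T(\mu_y\omega-3)\ge1$. A member receives at least $2$ from its own neuron. Neurons of the opposite sign with its key contain no record term, so they subtract at most $h\sqrt m\rho_0<1$. The network is therefore feasible.

Finally, $\|\mu r+\xi\|\le\mu+r\cdot\xi+\|\xi\|^2/(2\mu)$ for unit $r$. Hence $\rho\le\rho_0+n(2h\sqrt m+2N/M)\le\rho_0+Z^{-10}$. ∎

## C Proof of Theorem 1

Note that $n\le2^m\le k\le N$.

### C.1 Initialization

Fix a neuron with sign $y$ and initial direction $u$. Put $p_a^\pm=(p_{y,a,0}\pm p_{y,a,1})/2$. Let $s_a=0$ if $u\cdot p_a^->0$, and $s_a=1$ otherwise. The $p_a^-$ are orthogonal, so the types $(y,s)$ of the neurons are independent and uniform. All types occur, except with probability $2^{m+1}\exp(-k/2^{m+1})\le\delta/2$.

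For a unit vector $z$, we have $\Pr(|u\cdot z|\le\eta)\le\eta\sqrt d$. So $|u\cdot p_a^-|\ge3N^{-4}$ for all neurons and all $a$, except with probability $N^{-3/2}\le\delta/2$. Since $\|p_a^+\|\le N^{-4}$, we obtain
$$w(0)\cdot p_{y,a,s_a}\ge2\alpha N^{-4},\qquad w(0)\cdot p_{y,a,1-s_a}\le-2\alpha N^{-4}.\tag{9}$$
The rest of the proof is deterministic on these two events.

### C.2 The fast Trojans seal every neuron

**Lemma 4.** *At time $t_1=25\log N/T$, every neuron is sealed with its initial type. Moreover $\|w\|\le\alpha N^{100}$, $w\cdot p_a\ge\alpha N^{-4}$ for all $a$, $w\cdot z\le-\alpha N^{-4}$ for foreign $z$, and $w\cdot x\le-\alpha$ for all records $x$.*

*Proof.* While all losses lie in $[0.99,1.01]$, (1) gives $\|w'\|\le4T\nu$. Hence $\nu\le\alpha N^{100}$ up to time $t_1$. All training outputs are then at most $2Tk\alpha^2N^{200}\le2N^{-99}$ in absolute value, so the losses do stay in that interval.

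Let $I(t)=T\int_0^t\nu\le\alpha N^{100}$. By (1),
$$w(t)=w(0)+(I_0+I_1+I_2)\,yf_0+I_1f_y-I_2f_{-y}+\xi .$$
Here $I_0$ comes from the pair $\pm Tf_0$, $I_1$ from $T\phi_y$, and $I_2$ from $T\phi_{-y}$. Each has derivative in $[0,1.01I']$, and $I_0'\ge0.99I'$. The other examples give $\|\xi'\|\le2N^2\nu$, so $\|\xi\|\le\alpha N^{-10}$.

Put $\zeta=w\cdot yf_0$. Then $\zeta'\ge0.9T\nu$, so $\zeta\ge0.9I-\alpha$. Also $w\cdot f_y\ge-2\alpha$ and $w\cdot f_{-y}\le2\alpha$. Once $I\ge4\alpha$, it follows that $w\cdot\phi_y>0$ and $w\cdot\phi_{-y}\le-\alpha/2$. Thus $I_2\le5\alpha$ and $I_1\ge0.99(I-4\alpha)$.

Each $w\cdot p_{y,a,b}$ has moved by at most $4\omega I+5\kappa\alpha+\|\xi\|\le\alpha N^{-4}$. With (9), this proves the claims about these vectors and gives $\nu\ge\alpha N^{-4}$.

Consequently $\zeta'\ge0.9T\max\{|\zeta|,\alpha N^{-4}\}$. So $\zeta$ reaches $\alpha N^{12}$ within time $(20\log N+2)/(0.9T)\le t_1$. Since $\zeta\le2\alpha+4I$, we get $I_1(t_1)\ge\alpha N^{11}$. If $z$ is a record or a vector $p_{-y,a,b}$, then
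$$w(t_1)\cdot z\le2\alpha N-\kappa I_1(t_1)\le-\alpha.\qquad∎$$

### C.3 The neurons stay sealed and comparable

Fix a neuron of type $(y,s)$, and drop its index when possible. Let $x_i$ be the member with key $s$. If there is none, put $\beta=0$ below. Call the neuron *matched* if $y=y_i$. While it stays sealed after $t_1$,
$$w=w(t_1)+\sum_a\hat A_ap_a+E\,yf_0+F\phi_y+\beta x_i.\tag{10}$$
The coefficients start at zero. Indexing each Trojan's loss by its unscaled vector, they satisfy
$$\hat A_a'=\nu\ell_{p_a}/M,\qquad E'=T\nu\ell_{yf_0},\qquad F'=T\nu\ell_{\phi_y},\qquad\beta'=yy_i\nu\ell_i\sigma'_{ji}.$$
Put $A_a=\hat A_a+w(t_1)\cdot p_a$, $S=\sum_aA_a$, $\hat S=\sum_a\hat A_a$, $G=E+F$ and $G_0=\alpha N^{151}$. Define a clock and a reference size, common to all neurons, by
$$\tau(t)=\frac2{\rho_0}\int_{t_1}^t\sum_{p\text{ slow}}\ell_p,\qquad R=\alpha\exp(\tau/2),\qquad\tau_*=M^{3/2}.$$

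**Lemma 5.** *The clock reaches $\tau_*$. Until then, every neuron is sealed and satisfies*
$$\text{(H1) } R/Z\le A_a\le ZR,\qquad\text{(H2) } G\le G_0+hS/2,\qquad\text{(H3) } \beta\le1+Z^6S/M.$$

*Proof.* All conditions hold strictly at $t_1$. Consider an interval starting at $t_1$ on which they hold and $\tau\le\tau_*$. We show that they remain strict up to and including its endpoint.

**Step 1: the record coefficient.** For a record $x$ with key $s$,
$$w\cdot x=w(t_1)\cdot x+\kappa(h\hat S-F)+\beta\,x_i\cdot x.\tag{11}$$
Since $w(t_1)\cdot x_i\le-\alpha$, the coefficient $\beta$ stays zero until $S\ge\alpha/h=Z^{10}$. From then on $\hat S\ge3S/4$.

For an unmatched neuron, $\beta$ decreases only when $w\cdot x_i\ge0$, and at such times (11) gives $|\beta|\le hS$. As $S$ is nondecreasing, this bound always holds for it. Together with (H3) and $S\le NZ^2A_a$, this gives, for every neuron and every $a$,
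$$-hS\le\beta\le2Z^{-10}S,\qquad|\beta|\le Z^{-7}A_a,\qquad hS\le Z^{-77}A_a.\tag{12}$$

**Step 2: sealing.** Since $A_a\ge\alpha N^{-4}$, (H2) and (12) give
$$(1-h)A_a\ \le\ w\cdot p_a=A_a+\omega G+\kappa h\beta\ \le\ 2A_a.\tag{13}$$
Also $\kappa\beta\le\omega\hat S$, so both $w\cdot yf_0$ and $w\cdot\phi_y$ exceed $G$. For foreign $z$, choose $a$ with $p_a\cdot z\le-\omega$. By (6) and Lemma 4,
$$w\cdot z\le-\alpha N^{-4}-\omega\hat A_a+hS+\omega G+N^2|\beta|\le-\omega A_a+2hS+N^2|\beta|<0.$$
The second inequality uses $\omega(A_a(t_1)+G_0)\le\alpha N^{-4}$, and the third uses (12).

**Step 3: norms.** Let $A=(A_a)_a$. By (13), $\nu\ge(1-h)\|A\|\ge R/(2Z)$. By (10) and (H2), $w$ is within $\alpha N^{152}+hS$ of $\sum_aA_ap_a+\beta x_i$. The latter vector has squared norm $\|A\|^2+2\kappa h\beta S+\beta^2\|x_i\|^2$.

We have $\beta^2\le2\,\mathbb I(\beta\ne0)+2Z^{12}S^2/M^2$, and $\beta\ne0$ implies $R\ge Z^8$. Therefore
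$$\nu\le(1+\chi)\|A\|+\alpha N^{152},\qquad\chi:=\frac{Z^{13}}{M^2}+\frac{Z^3}{R^2}\,\mathbb I(R\ge Z^8).\tag{14}$$
Both $\chi$ and $\int_0^{\tau_*}\chi\,d\tau$ are at most $Z^{-6}$. Using (H1), $S\le2\sqrt m\,\nu$, and $q_p\le\rho/M$ for slow $p$, we obtain
$$\rho\le Z^3R^2\le2Z^5\nu S,\qquad\sum_j\nu_jhS_j\le Nh\rho,\qquad S'\ge\frac\nu M\exp(-\rho/M).\tag{15}$$

**Step 4: (H2) and (H3) are strict.** Suppose (H2) first becomes an equality. No neuron of sign $-y$ is active on the two fast Trojans of label $y$. By Step 2, $\nu\ge G$, and their margins are at least
$$T\nu G\ge TG_0^2+Th\nu S/2\ge N^2+\rho/M.$$
Thus $G'\le2T\nu\exp(-N^2-\rho/M)<hS'/2$, which is impossible at a first equality.

Suppose (H3) first becomes an equality. Then the neuron is matched and $\nu\ge Z^9$. By (11) and (H2), $w\cdot x_i\ge\beta-1/2$. An unmatched neuron $j'$ with the same key has $w_{j'}\cdot x_i\le hS_{j'}$. So (15) gives
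$$q_i\ge\nu/2+Z^6\nu S/M-Nh\rho\ge N+\rho/M.$$
Hence $\nu\ell_i<Z^6S'/M$ at this time, and by continuity shortly before it. Since $\beta'\le\nu\ell_i$, this is again impossible.

**Step 5: the upper bound in (H1).** Let $Y^2=\sum_j\|A_j\|^2$. Losses decrease with margins, so (13), Chebyshev's sum inequality and (7) give
$$(Y^2)'\le\frac2{1-h}\sum_{p\text{ slow}}\ell_pq_p\le\frac{\tau'\rho}{1-h}.$$
By (14), $\sqrt\rho\le(1+\chi)(Y+K)$, where $K=\alpha N^{153}\ge Y(t_1)$. When $Y\ge K$, we have $(Y+K)^2\le Y(Y+3K)$, and so $(\log(Y+3K))'\le(\frac12+2\chi)\tau'$. It follows that $Y\le5N^{153}R$. In particular $A_a<ZR$ and $\nu\le N^{155}R$.

**Step 6: the lower bound in (H1).** Define
$$P=\log\|A\|+\frac1m\sum_a\log A_a,\qquad\tau_{y,s}=\frac2{\sqrt mM}\int_{t_1}^t\sum_a\ell_{p_a}.$$
The inequality of arithmetic and geometric means gives
$$P'=\sum_aA_a'\Big(\frac{A_a}{\|A\|^2}+\frac1{mA_a}\Big)\ge\frac{2S'}{\sqrt m\|A\|}\ge(1-h)\tau_{y,s}'.$$
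The four types $(\pm1,s)$ and $(\pm1,\bar s)$ partition the slow Trojans, so their values $\tau_{y,s}$ sum to $4\tau$. In particular $h\tau_{y,s}\le1$. By Lemma 4 and Step 5,
$$2\log\alpha+\tau_{y,s}-O(\log N)\le P\le2\log\|A\|\le2\log\alpha+\tau+O(\log N).$$
Every type occurs, so every $\tau_{y,s}$ is at most $\tau+O(\log N)$. The sum rule then shows that every $\tau_{y,s}$ is at least $\tau-O(\log N)$. Hence $\|A\|\ge N^{-O(1)}R$.

It remains to compare the coordinates of $A$. All ratios $\nu_j/\nu_{j'}$ are now at most some $K_1=N^{O(1)}$, and we may take $K_1\ge N^{104}$. Two neurons that own the same slow vector have $A$-coordinates for it within a factor $K_1$, since this holds for the initial values and for the derivatives. By (13),
$$\frac{\nu A_a}{2M}\le q_{p_a}\le\frac{2kK_1^2\,\nu A_a}M.$$
If $A_a/A_{a'}\le1/(4kK_1^2)$, then $q_{p_a}\le q_{p_{a'}}$. So $A_a'\ge A_{a'}'$, and the ratio is increasing. It starts above this level and thus never falls below it. Therefore $A_a\ge N^{-O(1)}R>R/Z$.

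This proves that the conditions persist while $\tau\le\tau_*$. In that range $\rho$ is bounded, so $\tau'$ is bounded below and $\tau$ reaches $\tau_*$. ∎

### C.4 Proof of part (b)

While $R\le Z^{13}$, we have $\rho\le M$ and $\tau'\ge1/(2M)$. So $R\ge Z^{13}$ by time $M^2/2$. From then until $\tau=\tau_*$, we have $hS\ge\alpha Z^2$, and (11), (H2) and (14) give
$$\beta\|x_i\|^2<w\cdot x_i\le\beta\|x_i\|^2+hS,\qquad\|A\|/2\le\nu\le2\|A\|.\tag{16}$$
In particular, matched neurons are strictly active on their members and satisfy $\beta'=\nu\ell_i$.

Every slow margin is at least $R^2/(4Z^2M)$. So $\tau'\le\exp(-2N)$ once $R^2\ge8NZ^2M$. For $t\le\exp N$, it follows that $R^2\le9NZ^2M$, $\tau<\tau_*$ and $\rho\le Z^6M$. By (11) and (15), a record with a new key has $|\Phi(x)|\le Nh\rho\le1/N$.

Let $Q_i=\|x_i\|^2\sum_j\|A_j\|\beta_j$, summed over the neurons matched to $x_i$. There is at least one such neuron, and $Q_i$ is nondecreasing. On $[M^2/2,\exp N]$, (16) gives
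$$Q_i/2-1/N\le q_i\le2Q_i+1/N.$$
If $Q_i(M^2)<4$, then $\ell_i\ge\exp(-9)$ throughout $[M^2/2,M^2]$. This gives $\beta_j(M^2)\ge\exp(-9)M^2/2$ for matched $j$, a contradiction. So for $M^2\le t\le\exp N$ we have $Q_i\ge4$ and $q_i\ge1$. Since $\|A_j\|\le2Z^3\sqrt M$, some matched neuron has $\beta_j\ge1/M$.

By (10), $\Pi w_j=\beta_jx_i+\Pi w_j(t_1)$, and the last term has norm at most $M^{-3/2}$. Every neuron with $\beta_j\ge1/M$ therefore passes the test $c\cdot\Pi w_j\ge1/(2M)$. Every neuron that passes has $\beta_j>0$, so it is matched. Its output (5) is within $4NM^{-1/2}\le1/N$ of $x_i$. As $M^2\le N^{2C}$, part (b) follows.

### C.5 Proof of part (a)

Let $J$ be the time interval on which $\tau_*/2\le\tau\le\tau_*$. On $J$ we have $R\ge M$, so (16) holds and $\beta,G\le Z^8R/M$.

For a member $x_i$, choose a matched neuron. Then $\ell_i=\beta'/\nu\le2Z\beta'/R$. Integration by parts gives
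$$\int_J\ell_i\,dt\le2Z\Big(\sup_J\frac\beta R+\frac12\int_J\frac\beta R\,d\tau\Big)\le\frac{Z^9\tau_*}M.$$
The two fast Trojans of a given label have total loss $G'/(T\nu)$, so the same bound holds for them. Therefore
$$\int_J\frac{2L}{\rho_0}\,dt\le\frac{\tau_*}2+\frac{2(n+2)Z^9\tau_*}{\rho_0M}\le\frac{\tau_*}2+1.\tag{17}$$
On the other hand, $R^2/(4Z^2)\le\rho\le Z^3R^2$. So $\log\rho$ increases by at least $\tau_*/2-N$ over $J$.

By (1), $\rho'=2\sum_z\ell_zq_z$. There are at most $3N$ examples, so the distribution $(\ell_z/L)_z$ has entropy at most $\log(3N)$. This says that $\sum_z\ell_zq_z\le L\log(3N/L)$. Thus
$$(\log\rho)'\le\frac{2L}{\rho_0}\cdot\frac{\rho_0\log(3N/L)}\rho.$$
Comparing with (17), the last factor is at least $1-3N/\tau_*$ at some time $t_0\in J$. On $J$, $\rho$ is exponentially large in $\tau_*$, so $\rho_0\log(3N)/\rho\le1/\tau_*$. Hence $L<1$ at $t_0$, and at that time
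$$\frac\rho{\log(1/L)}\le\rho_0\Big(1+\frac{5N}{\tau_*}\Big)\le\rho_0+Z^{-10}.$$

By Lemma 1, this bound persists, and $\theta(t)$ converges in direction to a KKT point $\hat\theta$. Its least margin is $1$, because some multiplier is positive. Since $\min_zq_z\ge\log(1/L)$,
$$\rho(\hat\theta)=\lim_{t\to\infty}\frac{\rho(t)}{\min_zq_z(t)}\le\rho_0+Z^{-10}.$$
By Theorem 2, $\hat\theta$ is a lookup table of $\mathbf X$. ∎

## D Proof of Proposition 1

**The sketch.** Put $\iota=\Delta^2/64$. Draw $g_1,\dots,g_m$ independently from $\mathcal N(0,\frac\pi2I)$ on $\mathcal V\cap c^\perp$. Let $\psi_s(x)=\frac1m\sum_a(-1)^{s_a}g_a\cdot x$, so that $\max_s\psi_s(x)=\frac1m\sum_a|g_a\cdot x|$.

By Gaussian concentration and a union bound, the following hold with probability at least $1-\delta$. All $\|g_a\|\le N$. For all distinct $x,x'\in\mathcal X$,
$$\big|\max_s\psi_s(x)-1\big|\le\iota,\qquad\max_s\psi_s(x+x')\le(1+\iota)\|\bar x+\bar x'\|\le2(1-7\iota).$$
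So for each $s$, at most one $x\in\mathcal X$ has $\psi_s(x)>1-3\iota$.

**The Trojans.** Put $\varepsilon=Z^{-11}$ and $m'=m+1$. Use Lemma 2 to construct unit vectors $p_{y,a,b}$ for $0\le a\le m$. Their inner products are as in (3), except that $p_{y,0,0}\cdot p_{y,0,1}=-(1+\varepsilon)/2$. Their projections onto $\mathcal V$ are $4\iota\kappa c$ for $a=0$, and $\kappa\big((-1)^bg_a-(1+6\iota)c\big)/m$ for $a\ge1$. The Trojans are $(p_{y,a,b}/M,\ y)$. Define $H_y$, $\rho_0$ and the decoder as before, with $m'$ in place of $m$.

For nonempty $O\subseteq\{0,1\}$, let
$$r_{y,s,O}=\frac1{\sqrt{m'}}\Big(\sum_{a\ge1}p_{y,a,s_a}+\sum_{b\in O}p_{y,0,b}\Big),\qquad r_{y,s,O}\cdot x=\frac\kappa{\sqrt{m'}}\big(\psi_s(x)-1-6\iota+4\iota|O|\big).$$
If $|O|=1$, call this vector *idle*. It has norm $1$, and its inner product with every $x\in\mathcal X$ is at most $-\kappa\iota/\sqrt{m'}$. If $|O|=2$, call it a *cap*. It has squared norm $1-\varepsilon/m'$, and the same bound holds for all but at most one $x\in\mathcal X$.

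The proof of Lemma 3 gives $H_y(u)\le1$ for unit $u$, and hence (7). It also shows that an efficient direction has $H_y(u)=u\cdot r$ and $\|u-r\|^2\le2(1-H_y(u))$ for one of these vectors $r$. Such a neuron is strictly active on the Trojans in the sum defining $r$. It is strictly inactive on the other Trojans and on every $x\in\mathcal X$ with $r\cdot x\le-\kappa\iota/\sqrt{m'}$.

**A cheap feasible network.** Let $\mu=\sqrt{m'}/(\kappa\iota)$. For a member $(x,y)$, choose $s$ with $\psi_s(x)\ge1-\iota$. Use three neurons of sign $y$, with $W$ equal to
$$\mu\,r_{y,s,\{0,1\}},\qquad\tfrac\mu2\,r_{y,\bar s,\{0\}},\qquad\tfrac\mu2\,r_{y,\bar s,\{1\}}.$$
They cost at most $2\mu$, give $x$ margin at least $1$, and vanish on the rest of $\mathcal X$. They contribute at least $(1-\varepsilon/2)\mu/\sqrt{m'}$ at each $p_{y,a,b}$.

For each $y$, add $\mu_yr_{y,s,\{0\}}$ and $\mu_yr_{y,\bar s,\{1\}}$ for any $s$, where $\mu_y=\sqrt{m'}M-(1-\varepsilon/2)n_y\mu>0$. The network is feasible, and $\rho\le\rho_0+\varepsilon n\mu\le\rho_0+Z^{-10}$. So every global minimizer satisfies (8).

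**The Trojan multipliers.** Fix a global minimizer and a Trojan $p/M$. The neurons of its sign that are active on it have $\sum\nu_j^2\ge M$. By (8), one of them has $1-H_y(u)\le Z^{-50}$. Cap neurons have $1-H_y(u)\ge\varepsilon/(2m')$, so this neuron is idle. Stationarity writes its direction as $\sum(\lambda_{p'}/M)p'$ over an orthonormal set that contains $p$. Hence, for every Trojan,
$$\big|\lambda_p/M-1/\sqrt{m'}\big|\le2Z^{-25}.$$

**Collapse.** For a cap neuron, stationarity gives $u=\sum(\lambda_p/M)p+\beta x_i$, with at most one member involved. The first sum has norm at most $1-\varepsilon/(2m')+2(m+2)Z^{-25}<1$. So a member is involved, and $\beta=yy_i\lambda_i\sigma'_{ji}\ne0$. Thus $\lambda_i>0$ and $u\cdot x_i\ge0$, and the neuron vanishes on the rest of $\mathcal X$.

Idle neurons vanish on $\mathcal X$ and have $\Pi u=0$. Inefficient neurons contribute at most $2Z^{-9}$ to any score, which bounds the scores of non-members. By feasibility, each member activates a cap neuron of its own sign. That neuron has $\beta>0$ and $\Pi u=\beta x_i$. Hence $q_i=1$ for all members, and the decoder returns exactly $\mathbf X$. ∎

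## E Proof of Theorem 3

(a) The acceptance region of each test is a union of two intersections of two halfspaces. Such sets form a class of VC dimension $O(d)$. The uniform convergence theorem (Shalev-Shwartz & Ben-David, 2014, Theorem 6.8) bounds the difference between their empirical and true masses by $O\big(\sqrt{(d+\log(1/\delta))/n}\big)$, simultaneously for all sets in the class.

(b) The solution is unique and is a nonnegative combination of the vectors $y_z(z,1)$ with margin $1$. By Carathéodory's theorem, at most $d+1$ of them are needed. Deleting any other example preserves the KKT conditions and hence the solution. By symmetry, deleting the first member changes the solution with probability at most $(d+1)/n$.

The solution computed without the first member is independent of that member and of a fresh sample. Given this solution, the two kinds of target have the same law. Substituting it for the true solution changes each of the two experiments with probability at most $(d+1)/n$. The advantage is therefore at most $2(d+1)/n$. ∎
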